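\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\half}{\tfrac12}
\newcommand{\er}{\mathrm{er}}
\newcommand{\pred}{\mathrm{pred}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\OVA}{\mathrm{OVA}}

\title{A Short Proof of the Excess Risk Bounds for\\
Multiclass Classification with a Reject Option}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $n$-class classification in which a mistake costs $1$ and an abstention
costs $\alpha\le\half$. Ramaswamy, Tewari and Agarwal gave linear excess risk
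bounds for three convex surrogates for this problem: the Crammer-Singer loss, the
one vs all hinge, and their $\log_2(n)$ dimensional binary encoded predictions
(BEP) loss. We give a short, self-contained proof of all three bounds, with the
original constants, for every threshold and every $\alpha\in[0,\half]$. The BEP
and Crammer-Singer bounds come from one inequality: the surrogate is at least
twice the expected loss of tossing a biased coin to decide whether to abstain.
The one vs all bound follows from the same idea after a reduction to two classes.
\end{abstract}

\section{Introduction}

When errors are expensive, a classifier that is unsure of the label may do best
to pass the instance on to someone else. With classes $[n]=\{1,\ldots,n\}$,
$n\ge2$, and an extra prediction $\bot$ for abstaining, this is modelled by the
abstain$(\alpha)$ loss
\[
\ell(y,t)=\begin{cases}
0&\text{if }t=y,\\
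\alpha&\text{if }t=\bot,\\
1&\text{otherwise.}
\end{cases}
\]
The problem goes back to \citet{Chow70}. For two classes, convex surrogates were
analysed by \citet{BW08} and \citet{YW10}.

For general $n$, \citet{RTA15,RTA18} bound the excess abstain risk by an explicit
multiple of the excess surrogate risk for three surrogates. These are the loss of
\citet{CS01} (CS), the one vs all hinge (OVA; \citealp{RK04}), and their own BEP
loss. Their proof fixes the conditional distribution of the label, identifies the
optimal prediction, and distinguishes five cases for each surrogate according to
the optimal and the actual prediction. In three of the five, the two excess risks
are estimated separately and compared. It is written out for $\alpha=\half$ and
omitted for $\alpha<\half$.\footnote{Theorem numbers and comments on the original
proofs refer to the arXiv version, \citet{RTA15}.}

A second route is the general theory of polyhedral surrogates. \citet{FW21} show
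that each consistent polyhedral surrogate has a linear excess risk bound. They
control its constant through the vertices of level sets, Hoffman constants and
the separation of the predictor. \citet[Section 5.2 and Appendix C.2]{FFW22}
recover the BEP bound within this theory.

The proof given here needs neither the case analysis nor the polyhedral theory.
For BEP and CS it runs as follows. A score vector $\bu$ determines a candidate
class $\hat y$ and a confidence $m\in[0,1]$, and the surrogate $\psi$ satisfies,
for every label $y$,
\begin{equation}\label{eq:coin}
\half\,\psi(y,\bu)\;\ge\;m\,\ell(y,\hat y)+(1-m)\,\ell(y,\bot).
\end{equation}
The optimal risk of $\half\psi$ is at most that of $\ell$, so the inequality
passes to conditional excess risks. The predictor with threshold $\tau$ outputs
$\hat y$ if $m>\tau$ and $\bot$ otherwise. Its output therefore has weight at
least $\min(\tau,1-\tau)$ on the right, and discarding the other term gives the
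bound. At no point do we need to know which prediction is optimal.

Several ingredients have appeared before. Reading the binary hinge loss as twice
the error of a random threshold is a standard device (\citealp{KKMS08}; see also
\citealp[Remark 2.13]{GPT26}). In online learning, \citet{NZ20} abstain at
random, and \citet{vdH20} mixes the top class with a uniform guess, using the
Crammer-Singer margin as a weight. Closest to our argument,
\citet[Section 3.3]{CBFA25} bound the excess risk of smooth surrogates of their
own design from below by a mixture of excess target risks, and predict the
heaviest component. The elementary estimates on the three surrogates that we use
are, for $\alpha=\half$ and up to clipping, those in the appendix lemmas of
\citet{RTA15}; we prove them again below. Our contribution is to read these
estimates as mixtures, which removes the case analysis, keeps the constants, and
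handles all $\alpha\le\half$ at once.

\subsection{Overview}

Section \ref{sec:prelims} sets up notation and reduces excess risk bounds to a
pointwise inequality. Section \ref{sec:bep} states the bounds for the BEP and CS
surrogates, and Section \ref{sec:ova} the bound for the OVA surrogate. Together
they make up Theorems 1, 2 and 3 of \citet{RTA15}. Section \ref{sec:concl}
concludes, and Appendices \ref{app:bep} and \ref{app:ova} contain the proofs,
which use no outside result.

\section{Preliminaries}\label{sec:prelims}

Fix $\alpha\in[0,\half]$ and a distribution $D$ on $\X\times[n]$. Write
$\mathcal T=[n]\cup\{\bot\}$ and $(a)_+=\max(a,0)$, and let $\Delta_n$ be the set
of probability vectors on $[n]$. All functions are assumed measurable. For a
classifier $h:\X\to\mathcal T$, a surrogate $\psi:[n]\times\R^d\to\R_+$ and a
score function $\f:\X\to\R^d$, put
\[
\er_D^\ell[h]=\E\,\ell(Y,h(X)),\qquad \er_D^\psi[\f]=\E\,\psi(Y,\f(X)),
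\]
where $(X,Y)\sim D$. The infima over all $h$ and all $\f$ are $\er_D^{\ell,*}$
and $\er_D^{\psi,*}$.

We say that $\psi$ \emph{reproduces} $c\ell$, where $c>0$, if there are points
$\w_t\in\R^d$ with $\psi(y,\w_t)=c\,\ell(y,t)$ for all $y\in[n]$ and
$t\in\mathcal T$. This is the value-matching part of an embedding in the sense of
\citet{FFW22}; we assume nothing about the minimizers of $\psi$. For
$\p\in\Delta_n$, which we suppress from the notation, let
\[
L^*=\min_{t\in\mathcal T}\E_{y\sim\p}\,\ell(y,t),\qquad
r_t=\E_{y\sim\p}\,\ell(y,t)-L^*\ge0,\qquad
R(\bu)=\tfrac1c\,\E_{y\sim\p}\,\psi(y,\bu)-L^*.
\]

\begin{lem}\label{lem:reduce}
Let $\psi$ reproduce $c\ell$, let $\pred:\R^d\to\mathcal T$, and let $\kappa>0$.
If $R(\bu)\ge\kappa\,r_{\pred(\bu)}$ for all $\p$ and $\bu$, then for all $\f$
\[
\er_D^\ell[\pred\circ\f]-\er_D^{\ell,*}\;\le\;
\frac{\er_D^\psi[\f]-\er_D^{\psi,*}}{c\,\kappa}.
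\]
\end{lem}

\begin{proof}
For every classifier $h$, the function $x\mapsto\w_{h(x)}$ has $\psi$-risk
$c\,\er_D^\ell[h]$, so $\er_D^{\psi,*}\le c\,\er_D^{\ell,*}$. Apply the
hypothesis with $\bu=\f(X)$ and $\p$ the law of $Y$ given $X$, and take
expectations. Since $\E L^*=\er_D^{\ell,*}$,
\[
\kappa\big(\er_D^\ell[\pred\circ\f]-\er_D^{\ell,*}\big)
\le\tfrac1c\,\er_D^\psi[\f]-\er_D^{\ell,*}
\le\tfrac1c\big(\er_D^\psi[\f]-\er_D^{\psi,*}\big).\qedhere
\]
\end{proof}

\section{Excess Risk Bounds for the BEP and Crammer-Singer Surrogates}
\label{sec:bep}

Both surrogates have the form $\psi(y,\bu)=\phi(z(y,\bu))$, where
\[
\phi(z)=2\max\{0,\ \alpha(1+z),\ \alpha+(1-\alpha)z\}.
\]
For $\alpha=\half$ this is the hinge $(1+z)_+$.\footnote{\citet{RTA15} write
$\phi(z)$ as $2\max\{\alpha\gamma,(1-\alpha)\gamma\}+2\alpha$ with
$\gamma=\max(z,-1)$. The two expressions agree: both vanish for $z\le-1$, and for
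$z\ge-1$ the entry $0$ in our maximum is redundant.} Both predictors compare a
margin $\mu\ge0$ with a threshold $\tau$:
\[
\pred_\tau(\bu)=\begin{cases}
\hat y&\text{if }\mu>\tau,\\
\bot&\text{otherwise.}
\end{cases}
\]
The function $z$, the candidate class $\hat y$ and the margin $\mu$ are as
follows.
\[
\renewcommand{\arraystretch}{1.35}
\begin{array}{l|c|c|c}
 & z(y,\bu) & \hat y & \mu\\ \hline
\text{BEP }(n=2^d) & \max_{j\in[d]}B_j(y)u_j & B^{-1}(\sign(-\bu))
  & \min_{j\in[d]}|u_j|\\
\text{CS }(n=d) & \max_{j\ne y}u_j-u_y & \operatorname{argmax}_j u_j
  & u_{(1)}-u_{(2)}
\end{array}
\]
Here $B:[n]\to\{-1,1\}^d$ is an arbitrary bijection, $\sign(0)=1$, the two
largest entries of $\bu$ are $u_{(1)}\ge u_{(2)}$, and ties in an argmax are
resolved by any fixed rule.

The bound below is due to \citet{RTA15}. The new proof is in Appendix
\ref{app:bep}.

\begin{thm}\label{thm:bep}
Let $\alpha\in[0,\half]$ and $\tau\in(0,1)$, and let $(\psi,\pred_\tau)$ be the
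BEP pair or the CS pair. Then every $\f:\X\to\R^d$ satisfies
\[
\er_D^\ell[\pred_\tau\circ\f]-\er_D^{\ell,*}\;\le\;
\frac{\er_D^\psi[\f]-\er_D^{\psi,*}}{2\min(\tau,1-\tau)}.
\]
\end{thm}

\noindent\textbf{Remark:} The confidence in \eqref{eq:coin} is $m=\min(\mu,1)$,
so the right side of \eqref{eq:coin} equals $\int_0^1\ell(y,\pred_s(\bu))\,ds$.
The surrogate thus controls the loss of a uniformly random threshold. This
explains the constant: $\pred_s(\bu)$ agrees with $\pred_\tau(\bu)$ either for
all $s\le\tau$ or for all $s\ge\tau$.

\section{Excess Risk Bounds for the One vs All Hinge Surrogate}\label{sec:ova}

For $\bu\in\R^n$, the surrogate and its predictor are
\begin{align*}
\psi^\OVA(y,\bu)&=2\alpha(1-u_y)_+ +2(1-\alpha)\sum_{k\ne y}(1+u_k)_+,\\
\pred^\OVA_\tau(\bu)&=\begin{cases}
\operatorname{argmax}_k u_k&\text{if }\max_k u_k>\tau,\\
\bot&\text{otherwise.}
\end{cases}
\end{align*}
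The remaining bound of \citet{RTA15} is proved in Appendix \ref{app:ova}.

\begin{thm}\label{thm:ova}
Let $\alpha\in[0,\half]$ and $\tau\in(-1,1)$. Then every $\f:\X\to\R^n$ satisfies
\[
\er_D^\ell[\pred^\OVA_\tau\circ\f]-\er_D^{\ell,*}\;\le\;
\frac{\er_D^{\psi^\OVA}[\f]-\er_D^{\psi^\OVA,*}}{2(1-|\tau|)}.
\]
\end{thm}

\noindent\textbf{Remark:} Our proof also avoids a slip in Case 1c of
\citet[Appendix B]{RTA15}. That step claims a ratio of at least $2(1+\tau)$
between the conditional excess risks when a class other than the majority class
is predicted. For $\alpha=\tau=\half$, $\p=(1,0)$ and $\bu=(\half,1)$, the ratio
is $\frac52<3$. The theorem itself holds as stated.

\section{Conclusion}\label{sec:concl}

For each of the three surrogates, the scaled conditional excess risk dominates a
mixture of excess abstain risks in which the actual prediction has a guaranteed
weight. The scale and this weight give the constants of \citet{RTA15}. For BEP
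and CS the mixture is a single coin toss that depends only on the scores. It
would be interesting to find equally explicit mixtures for polyhedral surrogates
in hierarchical and top-$k$ classification.

\appendix

\section{Proof of the Bounds for the BEP and Crammer-Singer Surrogates}
\label{app:bep}

We first establish inequality \eqref{eq:coin}.

\begin{lem}\label{lem:coin}
For both surrogates, all $y\in[n]$ and all $\bu\in\R^d$, with $m=\min(\mu,1)$,
\[
\half\,\psi(y,\bu)\ge m\,\ell(y,\hat y)+(1-m)\,\alpha.
\]
\end{lem}

\begin{proof}
We have $z(\hat y,\bu)=-\mu$, and $z(y,\bu)\ge\mu$ for $y\ne\hat y$. For BEP this
holds because $B_j(\hat y)u_j=-|u_j|$ for all $j$, while any other codeword
differs from $B(\hat y)$ in some bit $j$, where $B_j(y)u_j=|u_j|$. For CS it
holds because $u_{\hat y}=u_{(1)}$ and the largest other entry is $u_{(2)}$. The
definition of $\phi$ now gives
\begin{align*}
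\half\,\psi(\hat y,\bu)&\ge\max\{0,\alpha(1-\mu)\}=(1-m)\alpha,\\
\half\,\psi(y,\bu)&\ge\alpha+(1-\alpha)m=m+(1-m)\alpha
\qquad(y\ne\hat y).\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bep}]
Let $\w_\bot=\mathbf 0$. For $t\in[n]$, let $\w_t$ be $-B(t)$ for BEP and the
$t$-th unit vector for CS. Then $z(y,\w_t)$ is $-1$ for $t=y$, is $0$ for
$t=\bot$, and is $1$ otherwise. At these arguments $\phi$ equals $0$, $2\alpha$
and $2$, because $\alpha\le\half$. So $\psi$ reproduces $2\ell$.

Average Lemma \ref{lem:coin} over $y\sim\p$ and subtract $L^*$:
\[
R(\bu)\;\ge\;m\,r_{\hat y}+(1-m)\,r_\bot
\;\ge\;\min(\tau,1-\tau)\,r_{\pred_\tau(\bu)}.
\]
The second inequality holds because both terms are nonnegative, and $\pred_\tau$
outputs $\hat y$ when $m>\tau$ and $\bot$ when $1-m\ge1-\tau$. Now apply Lemma
\ref{lem:reduce} with $c=2$.
\end{proof}

\section{Proof of the Bound for the One vs All Hinge Surrogate}\label{app:ova}

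Let $\w_\bot=(-1,\ldots,-1)$, and obtain $\w_t$ for $t\in[n]$ by changing its
$t$-th entry to $1$. Substituting these points shows that $\psi^\OVA$ reproduces
$4\ell$, so here $c=4$. Given $\bu$, let $v_k$ be $(1+u_k)/2$ clipped to $[0,1]$,
and let $i=\operatorname{argmax}_k u_k$, so that $v_i=\max_k v_k$.

\begin{lem}\label{lem:ova}
For all $\p$ and $\bu$, we have $R(\bu)\ge(1-v_i)\,r_\bot$ and
$R(\bu)\ge\min(v_i,\half)\,r_i$.
\end{lem}

\begin{proof}
Since $(1-u_k)_+\ge2(1-v_k)$ and $(1+u_k)_+\ge2v_k$,
\[
\tfrac14\,\psi^\OVA(y,\bu)\ge\alpha(1-v_y)+(1-\alpha)\sum_{k\ne y}v_k
=\alpha+\sum_{k=1}^n v_k\big(\ell(y,k)-\alpha\big).
\]
Averaging over $y\sim\p$ gives $R(\bu)\ge r_\bot+\sum_k v_k\delta_k$, where
$\delta_k=r_k-r_\bot=1-\alpha-p_k$. For distinct $j,k$ we have
$\delta_j+\delta_k\ge1-2\alpha\ge0$. In particular at most one $\delta_k$ is
negative, so we can choose $j\ne i$ with $\delta_k\ge0$ for all
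$k\notin\{i,j\}$. Drop those terms, and subtract $s(\delta_i+\delta_j)$ for any
$s\ge0$:
\[
R(\bu)\ge(v_i-s)\,r_i+(v_j-s)\,r_j+(1-v_i-v_j+2s)\,r_\bot.
\]
As $0\le v_j\le v_i\le1$, all three weights are nonnegative both for $s=v_j$ and
for $s=\half(v_i+v_j-1)_+$. With the first choice, $r_\bot$ has weight at least
$1-v_i$. With the second, $r_i$ has weight
$\min\{v_i,\half(1+v_i-v_j)\}\ge\min(v_i,\half)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ova}]
Put $\kappa=(1-|\tau|)/2\le\half$. If the predictor outputs $i$, then
$v_i\ge(1+\tau)/2\ge\kappa$. If it abstains, then
$1-v_i\ge(1-\tau)/2\ge\kappa$. Lemma \ref{lem:ova} therefore gives
$R(\bu)\ge\kappa\,r_{\pred^\OVA_\tau(\bu)}$, and Lemma \ref{lem:reduce} applies
with $c\kappa=2(1-|\tau|)$.
\end{proof}

\end{document}
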